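# The Noise Threshold for Identifying Top-$K$ Nodes in Preferential Attachment Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a network is observed with false and missing edges, its $k$ highest-degree nodes are usually estimated by ranking the observed degrees. We determine how much noise the best possible estimator can tolerate in preferential attachment networks with $m\ge2$ edges per node and offset $b>0$. If false edges appear with probability $n^{-a+o(1)}$ and true edges are lost with probability $\beta$, the critical exponent is
$$a_*=\min\{\,b/(2m+b),\ 1/\rho_\beta\,\},$$
where $\rho_\beta$ is the largest asymptotic number of edges per node among subgraphs that survive the deletions. For $a>a_*$, the top-$k$ set can be recovered in polynomial time with any prescribed confidence. For $a<a_*$, no estimator is consistent. Without deletions $\rho_0=m$, so degree ranking attains the optimal exponent exactly when the power-law exponent is at most $3+2/(m-1)$. Beyond that point, the highest-degree nodes remain identifiable at noise levels polynomially larger than those at which degree ranking fails. The impossibility proof uses a localized second moment inequality that also applies to other network models.

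**Keywords:** degree centrality; dense subgraphs; information-theoretic thresholds; noisy networks; preferential attachment; top-$k$ nodes

## 1 Introduction

Many uses of network data end with the selection of a few important nodes. Measured networks contain errors, so one needs to know when the data still determine which nodes these are.

Shen and Kolaczyk (2026) study this question for degree centrality under independent edge additions and deletions. They compare the gaps between true degrees with the fluctuations of observed degrees. For a preferential attachment (PA) tree with offset $b$, they show that degree ranking is consistent when the false edge probability is $o(n^{-b/(2+b)}/\log n)$, even at a constant deletion rate. Their simulations also cover PA networks with three and five edges per node. Their infeasibility results concern degree ranking only, and leave open whether another estimator can succeed where it fails.

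A related literature seeks the first node of a growing network (Bubeck et al., 2017). Crane and Xu (2024) introduced attachment trees observed with Erdős–Rényi (ER) noise. For uniform attachment trees, Devroye et al. (2026) obtain bounded confidence sets when the noise probability is $o(\log n/n)$; see also Bhamidi and Sakanaveeti (2026). Briend et al. (2022) locate the root of uniform attachment graphs through small subgraphs containing two cycles. Our estimator shares with theirs the idea that small dense subgraphs consist of old nodes.

Subgraph densities are also known to govern the recovery of planted subgraphs (Mossel et al., 2023; Lee et al., 2025; Huleihel, 2026). Those results concern the planted graph, its dense layers, or a fraction of its edges. Our target is a ranking of a few nodes by degrees to which the dense part contributes almost nothing. For a single planted star, Narang et al. (2026) show that the maximum degree gives an asymptotically optimal test.

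We find the threshold exponent over all estimators for PA networks with at least two edges per node, at every constant deletion rate. A hub can be identified through its observed degree or through its attachment to a small dense group of old nodes. When both mechanisms fail, consistent recovery is impossible.

### A Motivating Example

Take $m=5$ edges per node, offset $b=10$, and deletion probability $0.05$. The largest true degrees have order $n^{1/4}$, and degree ranking fails once the false edge probability $\alpha_n$ is polynomially larger than $n^{-1/2}$.

Now let $\alpha_n=n^{-1/4}$. Each node receives about $n^{3/4}$ false edges, with standard deviation $n^{3/8}$. This fluctuation exceeds the entire true degree of every node. Nevertheless, Theorem 2 recovers the exact top-$k$ set. It continues to do so at $\alpha_n=n^{-0.211}$, while Theorem 3 rules out consistency at $\alpha_n=n^{-0.2}$.

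**Contributions.**

- **Recovery beyond the degree threshold.** We give an estimator that finds a dense subgraph and uses it to select the neighbors worth counting.
- **Matching impossibility.** We show that no estimator has a better exponent than the better of this estimator and degree ranking.
- **The effect of deletions.** Whenever degree ranking has a suboptimal exponent without deletions, every positive deletion rate reduces the tolerable noise polynomially. It also creates an intermediate phase in which the optimal success probability stays away from both zero and one.
- **A bound for general networks.** We bound the probability of locating a node by a sum over connected subgraphs containing that node.

Section 2 states the results for PA networks, Section 3 gives the general bound, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Theoretical Results for Degree Centrality

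Fix integers $m\ge2$ and $k\ge1$, and a real number $b>0$. Start with nodes $1$ and $2$ joined by $m$ edges. Each node $t\ge3$ sends $m$ edges to earlier nodes, one at a time. Each endpoint is chosen with probability proportional to its current degree plus $b$. Merging parallel edges in the resulting infinite multigraph gives a simple graph $G_\infty$. The latent network $G$ is its restriction to $[n]=\{1,\dots,n\}$. Let $S_k$ be the set of $k$ nodes of largest degree in $G$, with ties broken arbitrarily.

We use the edge-flip noise of Shen and Kolaczyk (2026). Independently, each non-edge becomes an edge with probability $\alpha_n$ and each edge is deleted with probability $\beta$, where
$$\alpha_n=n^{-a+o(1)},\qquad a>0,\qquad \beta\in[0,1)\text{ is fixed}.$$
Arrival times are unobserved: the nodes are relabeled by an independent uniform permutation $\pi$, giving the observed graph $Y$. Define
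$$P_n^*=\sup_{\widehat S}\ \mathbb P\big(\widehat S(Y)=\pi(S_k)\big).$$
The supremum is over all estimators, which may be randomized and may know the parameters. Write $\widetilde S_k$ for the $k$ nodes of largest degree in $Y$.

Let $e_H(S)$ be the number of edges of a graph $H$ inside $S$. Let $G_\infty^\beta$ be obtained from $G_\infty$ by deleting each edge independently with probability $\beta$. Its *core density* is
$$\rho_\beta=\limsup_{s\to\infty}\ \max_{|S|=s}\frac{e_{G_\infty^\beta}(S)}{s}.$$

**Proposition 1 (Core density).** *The quantity $\rho_\beta$ is almost surely a constant depending only on $m,b,\beta$. Moreover, $\rho_0=m$, and $m(1-\beta)\le\rho_\beta<m$ for $0<\beta<1$.*

The results involve three exponents:
$$a_{\rm deg}=\frac{b}{2m+b},\qquad a_*=\min\Big\{a_{\rm deg},\frac1{\rho_\beta}\Big\},\qquad a_0=\min\Big\{a_{\rm deg},\frac1m\Big\}.$$

### 2.1 Exact recovery

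The following estimator has parameters $r>1$, $\eta\in(0,1/2)$ and $s_0\in\mathbb N$. Color the edges of $Y$ independently with colors $1,2,3$, using probabilities $1-2\eta,\eta,\eta$. Call the resulting graphs $Y_1,Y_2,Y_3$.

1. Choose a set $D$ maximizing $e_{Y_1}(D)-r|D|$ subject to $|D|\le s_0$.
2. Let $U$ be the set of nodes with at least $m-1$ neighbors in $D$ in the graph $Y_2$.
3. Let $R(v)$ be the number of neighbors of $v$ in $U$ in the graph $Y_3$. Return the set $\widehat S_k$ of $k$ nodes with the largest scores $R(v)$.

Ties are broken by observed labels. The running time is $n^{s_0+O(1)}$.

**Theorem 2 (Recovery above the threshold).**

*(a) If $a>a_{\rm deg}$, then $\mathbb P(\widetilde S_k=\pi(S_k))\to1$.*

*(b) Suppose $1/\rho_\beta<a\le a_{\rm deg}$. Choose $r,\eta$ with $1/a<r<(1-2\eta)\rho_\beta$. Then*
$$\lim_{s_0\to\infty}\ \limsup_{n\to\infty}\ \mathbb P\big(\widehat S_k\ne\pi(S_k)\big)=0.$$

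*In particular, $P_n^*\to1$ whenever $a>a_*$.*

**Remark 1 (Interpretation).** A small subgraph with more than $1/a$ edges per node is too dense to be produced by noise, so $D$ consists of old nodes. Each node has only boundedly many false $Y_3$-edges to $U$. Its true edges to $U$ arrive at a rate proportional to the same latent weight that determines its degree at time $n$. The coloring prevents the selection of $D$ and $U$ from biasing these rates.

### 2.2 Infeasibility regime

**Theorem 3 (Limits for all estimators).**

*(a) If $a<a_*$, then $\limsup_n P_n^*<1$.*

*(b) If $a<a_0$, there is $c>0$ such that every list of at most $n^c$ nodes computed from $Y$ is disjoint from $\pi(S_k)$ with probability tending to one.*

*(c) If $a_0<a<a_*$, then $\liminf_nP_n^*>0$.*

Together, the two theorems give the following phases.

| Noise exponent | Optimal success probability $P_n^*$ |
|---|---|
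| $a>a_*$ | tends to $1$ |
| $a_0<a<a_*$ | stays away from $0$ and $1$ |
| $a<a_0$ | tends to $0$ |

**Remark 2 (The intermediate phase).** By Proposition 1, the middle interval is nonempty exactly when $\beta>0$ and $b(m-1)>2m$. In this phase, the first few nodes may escape deletion and form a visible dense subgraph. With positive probability, however, no such subgraph survives.

### 2.3 Consequences for degree ranking and root finding

**Corollary 4 (When degree ranking is optimal).** *If $a<a_{\rm deg}$, then $\widetilde S_k\cap\pi(S_k)=\varnothing$ with probability tending to one. Thus degree ranking attains the optimal exponent if and only if $b\rho_\beta\le2m+b$. For $\beta=0$, in terms of the power-law exponent $\tau=3+b/m$, this condition is*
$$\tau\le3+\frac2{m-1}.$$

**Corollary 5 (Root finding).** *If $a>a_*$, then for every $\varepsilon>0$ there is a confidence set of size independent of $n$ that contains $\pi(1)$ with probability at least $1-\varepsilon$ for all large $n$. If $a<a_*$, this fails for some $\varepsilon>0$.*

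## 3 Beyond Preferential Attachment: General Networks

The usual second moment method compares $Y$ with an ER graph. This is useful only while the two are hard to distinguish. For planted spanning trees, that requires $\alpha_n\gtrsim n^{-1/2}$, even after matching edge counts (Addario-Berry et al., 2026). Theorem 3 must go below this level: $a_*>1/2$ whenever $m=2$, $b>4$ and $\beta>0$. We therefore use a comparison distribution that retains the latent network away from the target node.

Let $H$ be any random graph on $[n]$, and fix $o\in[n]$. Observe $Y=\pi(H\cup N)$, where $N\sim\mathrm{ER}(n,\alpha)$ with $0<\alpha<1$, and $H,N,\pi$ are independent. We identify graphs with their edge sets. For $O\subset[n]$, let $H-O$ be the graph on $[n]$ obtained by erasing all edges that meet $O$.

Let $\mathcal A$ be a family of graphs, each having at least $c_0n$ isolated nodes, where $c_0>0$. In our application, the deletions supply these nodes. For a connected graph $F$ on $[s]$, define a measure on graphs by
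$$\mu_F(\cdot)=\sum_f\mathbb P\big(H\in\mathcal A,\ f(F)\subset H,\ H-f([s])\in\cdot\,\big).$$
The sum is over injections $f:[s]\to[n]$ with $f(1)=o$. Write $\|\mu_F\|$ for the total mass.

**Theorem 6 (Localized second moment bound).** *Suppose $\nu$ is a probability measure on graphs and $\mu_F\le\kappa_F\nu$ for every $F$. Every list $\mathcal L(Y)$ of at most $\ell$ nodes satisfies*
$$\mathbb P\big(\pi(o)\in\mathcal L(Y),\,H\in\mathcal A\big)^2\le\ell\sum_{s=1}^n\frac{(\mathrm e/(c_0n))^s}{(s-1)!}\sum_{F\text{ connected on }[s]}\alpha^{-|F|}\kappa_F\|\mu_F\|.$$

**Corollary 7 (A fixed network).** *If $H$ is deterministic and has at least $c_0n$ isolated nodes, every estimator $\widehat o$ satisfies*
$$\mathbb P\big(\widehat o=\pi(o)\big)\le\sum_F\Big[\operatorname{aut}_o(F)\,\alpha^{-|F|}\Big(\frac{\mathrm e}{c_0n}\Big)^{v(F)}\Big]^{1/2}.$$
*Here $F$ ranges over connected subgraphs of $H$ containing $o$, including the single node. The number of nodes of $F$ is $v(F)$, and $\operatorname{aut}_o(F)$ counts its automorphisms fixing $o$.*

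**Remark 3 (The two mechanisms).** If $o$ has degree $d$, stars centered at $o$ contribute little when $d^2\ll n\alpha$. Dense subgraphs contribute through $\alpha^{-|F|}n^{-v(F)}$. These are the sources of the two terms in $a_*$.

## 4 Discussion and Conclusions

In a PA network, the final ranking of the hubs is largely decided early in its growth. When $m\ge2$, the early nodes also form a dense subgraph that can remain visible after degree ranking has failed. The threshold $a_*$ shows how much this helps and how deletions reduce the benefit.

Our results identify exponents and do not cover $a=a_*$, where logarithmic factors may matter. For $\beta>0$, we have bounds on $\rho_\beta$ but no closed formula. The load-balancing method of Anantharam and Salez (2016) may provide a way to compute it. Finally, the exponent in our running time depends on the desired confidence. The estimator establishes the threshold, but practical use would require a faster first step.

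# Appendix

Appendix A proves the main results. Appendix B contains Lemmas 8–10, which depend only on the following conventions.

**Noise.** Write $\alpha=\alpha_n$ and $\beta'=\beta/(1-\alpha)$. For large $n$, we may realize $Y$ as $\pi(H\cup N)$. Here $H$ is obtained from $G$ by deleting each edge with probability $\beta'$, and $N\sim\mathrm{ER}(n,\alpha)$ is independent.

**Weights.** Put
$$\gamma=\frac m{2m+b}<\frac12,\qquad\chi=1-\gamma,\qquad\text{so that}\quad a_{\rm deg}=1-2\gamma<\chi.$$
Call the $m$ outgoing edges of a node, before merging, its *slots*. We use the Pólya urn representation of Berger et al. (2014, Theorem 2.1). Let $\psi_1=1$, and take independent
$$\psi_i\sim\mathrm{Beta}\big(m+b,\ (2i-3)m+(i-1)b\big),\qquad i\ge2.$$
Set $W_t=\prod_{i=2}^t(1-\psi_i)^{-1}$ and $w_i=\psi_iW_i$, so that $W_t=\sum_{i\le t}w_i$. Given $w=(w_i)$, all slots are independent, and a slot of $t$ lands at $i<t$ with probability $w_i/W_{t-1}$. Hence every edge set $E$ satisfies
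$$\mathbb P(E\subset G\mid w)\le\prod_{ij\in E,\ i<j}\frac{mw_i}{W_{j-1}}.\tag{1}$$

Let $I_k$ index the $k$ largest weights. Unless stated otherwise, we condition on a weight sequence satisfying Lemma 8. Positive multiplicative constants $c,C$ may depend on it and may change between occurrences. Exponents of $n$ do not depend on it. Unconditional conclusions follow by bounded convergence or Fatou's lemma.

**Balanced sets.** A finite nonempty set $S$ is *$r$-balanced* in a graph if each $S'\subset S$ meets at least $r|S'|$ of the edges inside $S$. Adding edges preserves this property. If $e(S)>r|S|$, a subset $S''\subset S$ maximizing $e(S'')-r|S''|$ is $r$-balanced.

## A Proofs of Main Theorems

### A.1 Proof of Proposition 1

**Step 1: Constancy.** In this step we do not condition on $w$. Give each slot of $t$ an independent uniform variable for every $i<t$. Let it land at the largest $i$ whose variable is at most $\psi_i$. This produces the required probabilities. Give each slot a deletion coin, and let a merged edge use the coin of its first slot. Let $\Xi_i$ comprise $\psi_i$, all uniform variables compared with $\psi_i$, and the coins of node $i$. The $\Xi_i$ are independent.

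Fix $K$. Since $\sum_t(W_K/W_{t-1})^2<\infty$, almost surely only finitely many nodes send two slots into $[K]$. For finite $S$ disjoint from $[K]$, add to $e_{G_\infty^\beta}(S)$ the number of slots of $S$ that land in $[K]$ and whose coins say to retain them. This sum is a function of $(\Xi_i)_{i>K}$. It differs from $e_{G_\infty^\beta}(S\cup[K])$ by an amount bounded uniformly in $S$. Requiring sets to contain $[K]$ does not change the limit superior defining $\rho_\beta$. Thus $\rho_\beta$ is almost surely a function of $(\Xi_i)_{i>K}$ for every $K$, and Kolmogorov's zero–one law applies.

Every node has at most $m$ earlier neighbors, so $\rho_\beta\le m$. Taking $S=[s]$ and using Lemma 8(d) gives $\rho_\beta\ge m(1-\beta)$.

**Step 2: Descendants of small sets.** Condition on $w$ again. Call the target of a node's first slot its *parent*. For nonempty $B\subset[T]$, put $x=|B|^\chi T^\gamma$. The number of nodes in $[T]$ with parent in $B$ is a sum of independent indicators, with mean at most $Cx$ by Lemma 8. For large $C'$, it exceeds $C'x$ with probability at most $\exp(-C'x)$. There are at most $(\mathrm eT/|B|)^{|B|}\le\exp(x/\gamma)$ sets of this size, and $x\ge T^\gamma$.

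By Borel–Cantelli, the bound $C'x$ therefore holds for all $B$ once $T$ is large. Iterating, for fixed $\ell$,
$$\#\{t\le T:\ t\text{ reaches }B\text{ in at most }\ell\text{ parent steps}\}\le C_\ell T(|B|/T)^{\chi^\ell}.\tag{2}$$

Let $Z_T$ count the nodes in $[T]$ whose first $\ell$ parent steps exist and use retained edges. Given $G_\infty$, its mean is at most $(1-\beta)^\ell T$. By (2), each such path meets $O(T^{1-\chi^\ell})$ others, so its variance is $O(T^{2-\chi^\ell})$. Chebyshev's inequality and Borel–Cantelli give $Z_T\le2(1-\beta)^\ell T$ for all large powers of two $T$.

**Step 3: Strict inequality.** Suppose $\beta>0$ and $\rho_\beta=m$. Fix $r\in(1/\chi,m)$ and take $C_0$ from Lemma 9(b). For any $0<\varepsilon<m-r$, the quantity $e_{G_\infty^\beta}(S)-(m-\varepsilon)|S|$ is unbounded. Hence there are arbitrarily large $(m-\varepsilon)$-balanced sets $S$ in $G_\infty^\beta$.

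Choose a power of two $T\in[C_0|S|,2C_0|S|)$. Lemma 9(b) gives $|S\cap[T]|\ge T/(4C_0)$. Let $B$ consist of the nodes of $S\cap[T]$ with fewer than $m$ retained edges to earlier nodes of $S$. Then $|B|\le\varepsilon|S|\le\varepsilon T$. Starting in $S\cap[T]$, parent steps stay in $S$ and use retained edges until they reach $B$. Thus
$$\frac1{4C_0}\le C_\ell\,\varepsilon^{\chi^\ell}+2(1-\beta)^\ell.$$
Taking $\ell$ large and then $\varepsilon$ small gives a contradiction. ∎

### A.2 Proof of Theorem 2

We condition on $\pi$ and name nodes by their arrival times.

**Part (a).** Given $G$, a node of degree $d$ has observed degree with mean $(n-1)\alpha+(1-\alpha-\beta)d$ and variance at most $n\alpha+d$. By Bernstein's inequality and Lemma 8(d), with high probability all deviations are
$$O\big(\sqrt{(n\alpha+n^\gamma)\log n}\big)=o(n^\gamma).$$
The degree gap in Lemma 8(d) proves the claim.

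**Part (b).** Here $1/\chi<1/a<r<m$. Call an event *typical* if its probability tends to one when first $n\to\infty$ and then $s_0\to\infty$, using the lower limit in $n$.

Give each slot an independent mark in $\{0,1,2,3\}$ with probabilities
$$\beta',\quad(1-\beta')(1-2\eta),\quad(1-\beta')\eta,\quad(1-\beta')\eta.$$
An edge of $G$ receives the mark of its first slot, and mark $0$ means deletion. Color $N$ independently as in the algorithm. An observed edge takes its noise color if it belongs to $N$, and its mark otherwise. This gives the correct law of $(Y_1,Y_2,Y_3)$.

**Step 1: The set $D$ is large and old.** Retain each edge of $G_\infty^\beta$ with probability $1-2\eta$. Since $(1-2\eta)\rho_\beta>r$, the law of large numbers shows that $\sup_S(e(S)-r|S|)=\infty$ almost surely in this graph. Its restriction to $[s_0]$ is the limit in law of the restriction of $Y_1$. Hence the optimum in the first step of the algorithm typically exceeds any fixed constant. When the optimum is positive, $D$ is $r$-balanced in $Y_1$.

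Let $C_0$ be as in Lemma 9(b). By Lemma 9(a), we can choose $M=M(s_0)\ge2C_0s_0$ so that typically $D\subset[M]$. With high probability, $N$ has no edges inside $[M]$. Then $D$ is $r$-balanced in $G$, and the optimum is at most $m|D|$. Thus $|D|$ typically exceeds any fixed constant.

Put $T=C_0|D|$. Lemma 9(b) and Lemma 8(c), with $\delta=1/(4C_0)$, show that typically
$$\#\{j\in D\cap[T]:\ w_j\ge cT^{-\gamma}\}\ge|D|/4.\tag{3}$$

**Step 2: The leading nodes have large scores.** Fix $i\in I_k$. Call a node *special* if its slot marks are $(2,\dots,2,3)$. Chernoff's inequality, summed over large values of $T$, shows that typically $(T,2T]$ contains at least $cT$ special nodes.

Condition on all marks, the colored noise, and the slots of nonspecial nodes. This determines $Y_1$ and $D$, and leaves the slots of special nodes independent with their original laws. Under (3), for large $T$, the first $m-1$ slots of a special node in $(T,2T]$ land at distinct members of $D\setminus\{i\}$ with probability at least $c$. Its last slot lands at $i$ with probability at least $cT^{-\chi}$.

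The number of such successes is a sum of independent indicators with mean at least $cT^\gamma$. Each success contributes to $R(i)$, because $[2T]\subset[M]$ contains no noise edge. Therefore, for every fixed $L$, typically
$$\min_{i\in I_k}R(i)\ge L.\tag{4}$$

**Step 3: Noise changes all scores by a bounded amount.** Let $U^*$ consist of $[M]$ and all nodes with at least $m-1$ neighbors in $[M]$ in $G\cup N$. Typically $U\subset U^*$. Choose $a'\in(1/r,a)$. By (1), a node $u>M$ belongs to $U^*$ with probability at most $C_Mu^{-(m-1)a'}$. Since $ma'>1$, there is $\delta>0$, independent of $s_0$, such that
$$\alpha\,\mathbb E|U^*|\le n^{-2\delta}\qquad\text{for large }n.$$

The set $U^*$ is determined by $G$ and $N\setminus G$. Its nodes have at most $m|U^*|$ outgoing edges in $G$. The probability that any of these also belongs to $N$ is therefore at most $mn^{-2\delta}$.

Next condition on $G$, the marks, the colored graph $N\cap G$, and the noise edges of colors $1$ and $2$. This determines $U$. The remaining pairs are independently noise edges of color $3$, each with probability at most $\alpha$. Typically $\alpha|U|\le n^{-\delta}$. On this event, the probability that some node has $K_0=\lceil2/\delta\rceil$ such edges to $U$ is at most $n^{1-\delta K_0}\to0$.

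Let $X(v)$ count the nodes $u\in U$ with $u>v$ for which $uv$ is an edge of $G$ with mark $3$. Allowing for the at most $m$ earlier neighbors of $v$, we have typically
$$X(v)\le R(v)\le X(v)+m+K_0\qquad\text{for every }v.\tag{5}$$

**Step 4: Comparing scores.** Fix $i\in I_k$. For $v\notin I_k$, let $h_v$ count the nodes of $G_\infty$ with at least two slots in $\{i,v\}$. We claim that $\sup_vh_v<\infty$ almost surely. Only finitely many nodes send two slots to $i$, since $2\chi>1$. The number sending one slot to $v$ and another to $\{i,v\}$ is a sum of independent indicators with mean at most
$$Cw_v\sum_{u>v}u^{-2\chi}\le Cv^{-\chi}\log(2v).$$
The squares of these bounds are summable. So this number is finite for every $v$ and at most one for all large $v$, proving the claim.

Given $\varepsilon>0$, choose $K$, independent of $n$ and $s_0$, such that
$$m+K_0+i+\sup_vh_v\le K\tag{6}$$
with probability at least $1-\varepsilon$.

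For each $v\notin I_k$, consider the nodes $u>\max(i,v)$ that have exactly one slot in $\{i,v\}$, with that slot marked $3$. Let $n_v$ of them lie in $U$, and let $B_v$ of those choose $v$. Condition on everything except which of $i,v$ these slots choose. Their choices do not affect $Y_1$ or $Y_2$, so $U$ and $n_v$ are determined. Consequently,
$$B_v\sim\mathrm{Bin}(n_v,q_v),\qquad q_v=\frac{w_v}{w_i+w_v}<\frac12.$$

Under (5) and (6), $R(v)\le B_v+K$ and $R(i)\ge n_v-B_v$. Thus $R(v)\ge R(i)\ge L$ implies $n_v\ge L-K$ and $B_v\ge(n_v-K)/2$. For $L>2K$, the conditional probability of these last two events is zero if $n_v<L-K$, and otherwise is at most
$$2^{n_v}q_v^{(n_v-K)/2}(1-q_v)^{(n_v+K)/2}\le2^K\big(4q_v(1-q_v)\big)^{L/2-K}.$$
Each base on the right is less than one and is $O(v^{-\gamma}\log(2v))$. By dominated convergence, the sum over $v\notin I_k$ tends to zero as $L\to\infty$. Combine this with (4), let $\varepsilon\to0$, and take a union bound over $i\in I_k$. Typically the algorithm returns $I_k$, which equals $S_k$ with high probability by Lemma 8(d). ∎

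### A.3 Proofs of Theorem 6 and Corollary 7

**Step 1: A weighted second moment.** Let $\mathbb E_0$ denote expectation under $\mathrm{ER}(n,\alpha)$. For a fixed graph $X$, the density of $X\cup N$ with respect to this law is
$$L_X(y)=\alpha^{-|X|}\mathbf 1\{X\subset y\}.$$
Put $Z_x(y)=\mathbb E[\mathbf 1\{H\in\mathcal A,\pi(o)=x\}L_{\pi H}(y)]$. For any positive function $Q$, two applications of Cauchy–Schwarz give
$$\mathbb P(\pi(o)\in\mathcal L,H\in\mathcal A)^2=\Big(\mathbb E_0\sum_{x\in\mathcal L}Z_x\Big)^2\le\ell\,\mathbb E_0[Q]\ \mathbb E_0\Big[\frac{\sum_xZ_x^2}{Q}\Big].\tag{7}$$
For a randomized list, condition on its randomness. With an independent copy $(H',\pi')$, the last expectation equals
$$\mathbb E\big[\mathbf 1\{H,H'\in\mathcal A,\ \pi(o)=\pi'(o)\}\,\Psi(\pi H,\pi'H')\big],\tag{8}$$
where
$$\Psi(X,X')=\mathbb E_0[L_XL_{X'}/Q]=\alpha^{-|X\cap X'|}\,\mathbb E\big[1/Q(N\cup X\cup X')\big].\tag{9}$$

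**Step 2: Removing the common component.** Choose
$$Q=\varepsilon+\int\mathbb E_\pi L_{\pi J}\,\nu(dJ).$$
This function is increasing in $y$, and $\mathbb E_0Q=1+\varepsilon$. If a component of $X\cap X'$ has node set $O$ and $q$ edges, monotonicity in (9) gives
$$\Psi(X,X')\le\alpha^{-q}\,\Psi(X-O,X'-O).$$

Apply this to the component of $\pi(o)$ in $\pi H\cap\pi'H'$. If it has $s$ nodes, they can be listed in $(s-1)!$ ways starting with $\pi(o)$. Each listing gives a connected graph $F$ on $[s]$ and injections $f,f'$ with $f(1)=f'(1)=o$ and $\pi f=\pi'f'$. Hence (8) is at most
$$\sum_{s,F}\frac{\alpha^{-|F|}}{(s-1)!}\sum_{f,f'}\mathbb E\Big[\mathbf 1\{H,H'\in\mathcal A,\ f(F)\subset H,\ f'(F)\subset H'\}\,\mathbf 1\{\pi f=\pi'f'\}\,\Psi(\pi J,\pi'J')\Big],\tag{10}$$
where $J=H-f([s])$ and $J'=H'-f'([s])$.

**Step 3: Restoring independence.** Fix $H,H',f,f'$. The graph $J'$ has $I\ge\max(c_0n,s)$ isolated nodes, including $f'([s])$. For injections $g$ from $[s]$ into these nodes, the events $\{\pi f=\pi'g\}$ are disjoint. Each has the same expectation against $\Psi(\pi J,\pi'J')$, since permuting isolated nodes preserves $J'$. There are $I!/(I-s)!\ge(I/\mathrm e)^s$ such injections. Therefore
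$$\mathbb E_{\pi,\pi'}\big[\mathbf 1\{\pi f=\pi'f'\}\Psi(\pi J,\pi'J')\big]\le\Big(\frac{\mathrm e}{c_0n}\Big)^s\,\mathbb E_{\pi,\pi'}\Psi(\pi J,\pi'J').$$

Set $V_F=\int\mathbb E_\pi L_{\pi J}\,\mu_F(dJ)$. The sum over $f,f'$ in (10) is now at most $(\mathrm e/(c_0n))^s\,\mathbb E_0[V_F^2/Q]$. Since $V_F\le\kappa_FQ$ and $\mathbb E_0V_F=\|\mu_F\|$, this expectation is at most $\kappa_F\|\mu_F\|$. Letting $\varepsilon\to0$ proves Theorem 6.

**Proof of Corollary 7.** Take $\mathcal A=\{H\}$, and group the connected subgraphs containing $o$ by rooted isomorphism class. For class $j$, let $x_j$ be its total contribution to the claimed bound, and let $\nu_j$ be the normalized measure $\mu_F$. Choose $\nu=\sum_j\delta_j\nu_j$, where $\delta_j=x_j/\sum_ix_i$.

If the class has $n_j$ copies in $H$ and $h_j$ rooted automorphisms, then $\|\mu_F\|=n_jh_j$, and we can take $\kappa_F=n_jh_j/\delta_j$. The class has $(s-1)!/h_j$ representatives on $[s]$ rooted at $1$. The bound in Theorem 6 becomes $\sum_jx_j^2/\delta_j=(\sum_jx_j)^2$. ∎

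### A.4 Proof of Theorem 3

For parts (a) and (b), we construct a family $\mathcal A$ and an exponent $\delta>0$ such that, for every fixed $o$ and every list of size at most $\ell$,
$$\mathbb P(\pi(o)\in\mathcal L,\ H\in\mathcal A)^2\le C\ell n^{-\delta}.\tag{11}$$
In (a) we will have $\liminf_n\mathbb P(H\in\mathcal A)>0$, and in (b) this probability will tend to one. Applying (11) to $o\in I_k$ and using Lemma 8(d) then proves both claims.

**Part (a).** If $\beta=0$, then $a_*=a_0$ and part (b) applies. Assume $\beta>0$, and choose
$$\max(\rho_\beta,1/\chi)<r<1/a.$$
Let $\mathcal A$ consist of graphs that have at least $c_0n$ isolated nodes and satisfy $e(S)\le r|S|$ for every $S$.

*Step 1: The event has positive probability.* At least $n/2$ nodes of $G$ have degree at most $4m$. They contain an independent set of size at least $n/(8m+2)$. Its members become isolated in $H$ independently, each with probability at least $\beta^{4m}$. Thus the first requirement holds with high probability for some $c_0>0$.

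Since $r>\rho_\beta$, the $r$-balanced sets of $G_\infty^\beta$ almost surely have bounded size. By Lemma 9(a), there are finitely many. Choose $M$ so that they all lie in $[M]$ with probability at least $1/2$. With at least this probability, erasing the edges inside $[M]$ leaves no $r$-balanced set. Given $G_\infty$, that event is independent of the deletions inside $[M]$. Hence $G_\infty^\beta$ has no $r$-balanced set with probability at least $\beta^{mM}/2$. Since $\beta'\ge\beta$, we can couple $H\subset G_\infty^\beta$. This proves $\liminf_n\mathbb P(H\in\mathcal A)>0$.

*Step 2: A common dominating measure.* We use the notation $p_{ij}$ and $\Phi_o$ of Lemma 10. The event $f(F)\subset H$ depends only on edges sent by nodes of $f([s])$. The graph $H-f([s])$ depends only on edges sent by the other nodes. These are independent, so (1) gives
$$\mu_F\le\sum_f\Big(\prod_{uv\in F}p_{f(u)f(v)}\Big)\operatorname{Law}\big(H-f([s])\big).$$

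The *pattern* of $f$ records the dyadic interval containing each of $f(1),\dots,f(s)$. There are at most $J_n^s$ patterns, where $J_n=1+\lfloor\log_2n\rfloor$. The product above is constant within a pattern. For each pattern $\omega$ that occurs, let $\nu_\omega$ be the average of $\operatorname{Law}(H-f([s]))$ over injections with that pattern and with $f(1)=o$.

The measure $\sum_s\sum_\omega(2J_n)^{-s}\nu_\omega$ has mass at most one. Let $\nu$ be any probability measure dominating it. Then
$$\mu_F\le(2J_n)^s\,\Phi_o(F)\,\nu,\qquad\|\mu_F\|\le\Phi_o(F).$$
Moreover, $\mu_F=0$ if a subgraph of $F$ has more than $r$ edges per node. Theorem 6 and Lemma 10, with $\zeta=2\mathrm eJ_n/c_0$, give (11).

**Part (b).** An observation with parameters $(\alpha,\beta)$ can be generated by thinning one with parameters $(\alpha/(1-\beta),0)$. It therefore suffices to take $\beta=0$, so that $H=G$. There are no isolated nodes, but $a<1/m\le1/2$ permits a direct calculation.

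Let $\mathcal A$ consist of graphs with between $mn-\sqrt n$ and $mn$ edges. Lemma 8(d) gives $\mathbb P(G\in\mathcal A)\to1$. Put
$$z=\frac{2m}{n\alpha},\qquad\lambda=mnz=\frac{2m^2}{\alpha},\qquad x=\frac{1+z}{\alpha}.$$
Then $nz^2\to0$ and $\lambda=o(\sqrt n)$. In (7), take
$$Q(y)=(1+z)^{|y|}(1+\alpha z)^{-\binom n2},$$
which has $\mathbb E_0Q=1$. Evaluating (9) gives
$$\Psi(X,X')=\alpha^{-|X\cap X'|}\Big[(1+\alpha z)\Big(1-\frac{\alpha z}{1+z}\Big)\Big]^{\binom n2}(1+z-\alpha z)^{-|X\cup X'|}.$$
The bracket is at most $1+\alpha z^2$, so its power is at most $\mathrm e^\lambda$. For $X,X'\in\mathcal A$, we have $|X\cup X'|\ge2mn-2\sqrt n-|X\cap X'|$. Also,
$$(2mn-2\sqrt n)\log(1+z-\alpha z)=2\lambda+O(1).$$
It follows that
$$\Psi(X,X')\le C\mathrm e^{-\lambda}x^{|X\cap X'|}\le C\mathrm e^{-\lambda}\sum_{E\subset X\cap X'}x^{|E|}.\tag{12}$$

Insert (12) in (8), and let $\sigma=(\pi')^{-1}\pi$. A term is specified by an edge set of $G$ and the restriction of $\sigma$ to its endpoints together with $o$. This restriction fixes $o$ and maps the edges into $G'$. Split the specified graph into the component of $o$, other components with at least three nodes, and $j$ further isolated edges. Let the first two parts have $v$ nodes in total.

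Given $G,G'$, there are at most $(2m^2n^2)^j/j!$ choices for the isolated edges and their images. For $u\le n$, we have $n!/(n-u)!\ge n^u\exp(-u^2/n)$. Since $v+2j\le n$, a prescribed restriction of $\sigma$ therefore has probability at most
$$n^{-v-2j}\exp(2v+4j^2/n).$$
Summing over the isolated edges contributes at most
$$\sum_{j\le n/2}\frac{(\lambda(1+z))^j}{j!}\,\mathrm e^{4j^2/n}\le C\mathrm e^\lambda.$$
Indeed, the terms with $j\le\sqrt n$ sum to at most $\exp(4+\lambda+\lambda z)$, and $\lambda z\to0$. Each remaining term is at most $(2\mathrm e^3\lambda/j)^j$, so their sum tends to zero.

This factor cancels $\mathrm e^{-\lambda}$ in (12). Average the other components over $G,G'$ using (1), and drop the requirement that different components be disjoint. Each component on $s$ nodes has at most $ms$ edges, and $x\le2/\alpha$. Thus (8) is at most $C\Sigma_o\exp(\Sigma_3)$, in the notation of Lemma 10 with $r=m$ and $\zeta=2^m\mathrm e^2$. Since $a<1/2$, we have $\Sigma_3\to0$, and (11) follows.

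**Part (c).** Here $1/m<a<a_{\rm deg}$. Fix $r\in(1/a,m)$. For large $s$, the node set of the complete bipartite graph $K_{m,s-m}$ is $r$-balanced. To see this, a subset with $x$ nodes in the part of size $m$ and $y$ in the other part meets $my+x(s-m-y)$ edges. This is at least $m(x+y)$ if $y\le s-2m$. Otherwise it is at least $my\ge r(y+m)$.

Choose such an $s$ for which $I_k\subset[s]$ has positive unconditional probability. Consider the estimator that returns a uniform $k$-subset of the union of all $r$-balanced sets of size at most $s$ in $Y$. If the union is too small, it returns any set.

Given $w$, there is a probability $p>0$, independent of $n$, that every node in $(m,s]$ attaches to all of $[m]$. These edges survive with probability at least $(1-\beta)^{ms}$. By Lemma 9(a), for some $M$ the probability that the union is not contained in $\pi([M])$ is eventually at most $p(1-\beta)^{ms}/2$. When $I_k\subset[s]$, the lower limit of the conditional success probability is therefore at least $p(1-\beta)^{ms}/(2\binom Mk)>0$. ∎

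### A.5 Proofs of Corollaries 4 and 5

If $a<a_{\rm deg}$, then $n^\gamma=o(\sqrt{n\alpha})$. By Lemma 8(d), true edges make a negligible contribution to standardized observed degrees. For any $\ell$ fixed nodes, these degrees converge to independent standard normal variables. A given one is among the largest $k$ of the $\ell$ with limiting probability $k/\ell$. Apply this to each node of $I_k$ and let $\ell\to\infty$. This proves the first assertion of Corollary 4. The rest follows by comparing $a_{\rm deg}$ with $1/\rho_\beta$.

Since $w_j\to0$, the unconditional probability of $1\in I_k$ tends to one as $k\to\infty$. Theorem 2 thus proves the positive part of Corollary 5. For $a<a_*$, (11) with $o=1$ gives a positive lower bound on the limiting error of every bounded list. That bound does not depend on the size of the list. ∎

## B Technical Lemmas

**Lemma 8 (Weights and degrees).** *Almost surely, the weights are distinct and have the following properties.*

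*(a) $ct^\chi\le W_t\le Ct^\chi$ and $w_t\le Ct^{-\gamma}\log(2t)$ for all $t$.*

*(b) $\sum_{i\in S}w_i\le C|S|^\chi$ for every finite $S$.*

*(c) For every $\delta>0$ there is $c_\delta>0$ such that, for all large $T$, at most $\delta T$ indices $i\le T$ have $w_i<c_\delta T^{-\gamma}$.*

*(d) Given $w$, the expected number of edges lost by merging up to time $n$ is $O(\log^3n)$. With conditional probability tending to one, $S_k=I_k$, all degrees are at most $Cn^\gamma$, and the $k$th and $(k+1)$st largest degrees differ by at least $cn^\gamma$.*

*Proof.* The independent variables $-\log(1-\psi_i)$ have means $\chi/i+O(i^{-2})$ and variances $O(i^{-2})$. Hence $W_t/t^\chi$ converges almost surely to a finite positive limit. With $\xi_i=i\psi_i$, we obtain $w_i\asymp\xi_ii^{-\gamma}$. For $i\ge2$, the density of $\xi_i$ is at most $Cx^{m+b-1}\mathrm e^{-cx}$, with deterministic constants. Borel–Cantelli gives (a), and the strong law applied to $\mathbf 1\{\xi_i<x\}$ gives (c). The weights are distinct because $w_i=W_{i-1}\psi_i/(1-\psi_i)$ has a continuous law given the earlier weights.

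For $x\le1$, the count $\#\{i:\xi_ii^{-\gamma}>x\}$ has mean and variance at most $Cx^{-1/\gamma}$. Chebyshev's inequality and Borel–Cantelli along $x=2^{-j}$ show that it is almost surely $O(x^{-1/\gamma})$. Thus the $j$th largest weight is $O(j^{-\gamma})$, proving (b).

The expected number of merged edges is at most
$$\binom m2\sum_{t=2}^n\frac{\sum_{i<t}w_i^2}{W_{t-1}^2}=O(\log^3n).$$
Put $\Lambda_n=m\sum_{t<n}W_t^{-1}\asymp n^\gamma$. The number of slots landing at $i$ is a sum of independent indicators with mean $w_i\Lambda_n+O(\log n)$, uniformly in $i\le n$. Bernstein's inequality now gives
$$\max_{i\le n}\big|\deg_G(i)/\Lambda_n-w_i\big|\to0$$
in probability. The weights are distinct and tend to zero, so (d) follows. ∎

**Lemma 9 (Location of balanced sets).** *Let $r>1/\chi$.*

*(a) Almost surely, $G_\infty$ has finitely many $r$-balanced sets of each size. If also $ra>1$, then for every $s_0$,*
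$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \mathbb P\big(G\cup N\text{ has an }r\text{-balanced set }S\not\subset[M]\text{ with }|S|\le s_0\big)=0.$$

*(b) There is a positive integer $C_0$ such that, almost surely, every sufficiently large $r$-balanced set $S$ of $G_\infty$ has at least half its nodes in $[C_0|S|]$.*

*Proof.* List an $r$-balanced set as $t_1<\dots<t_s$. Let $q_u$ count the earlier neighbors of $t_u$ in the set. Balance gives $\sum_{u\ge j}q_u\ge r(s-j+1)$ for every $j$. For any nonincreasing $g:\mathbb N\to(0,1]$, summation by parts applied to $-\log g$ yields
$$\prod_ug(t_u)^{q_u}\le\prod_ug(t_u)^r.\tag{13}$$

For the claim about $G\cup N$, choose $a'\in(1/r,\min(a,\chi))$. By (1) and the independence of $N$, the probability that $t$ is adjacent to $q$ prescribed earlier nodes is at most $(Ct^{-a'})^q$. These events are independent for different $t$. By (13), a given set of size $s$ is balanced with probability at most $C_s\prod_ut_u^{-a'r}$. This is summable over all sets of size $s$, which proves the claim. The same calculation for $G_\infty$, with $a'=\chi$, completes (a).

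For (b), Lemma 8 shows that a slot of $t$ lands in a given $s$-set with probability at most $g(t)=\min\{1,C(s/t)^\chi\}$. The probability of at least $q$ earlier neighbors in that set is at most $\binom mqg(t)^q$. Summing over $(q_u)$ and using (13), the set is balanced with probability at most $2^{ms}\prod_ug(t_u)^r$.

Since $\chi r>1$,
$$\sum_tg(t)^r\le C_1s,\qquad\sum_{t>C_0s}g(t)^r\le\delta s,$$
where $\delta\le C_1$ can be made arbitrarily small by increasing $C_0$. The expected number of balanced $s$-sets with more than half their nodes beyond $C_0s$ is therefore at most
$$\frac{2^{(m+1)s}s^s(C_1\delta)^{s/2}}{s!}\le2^{-s}$$
for large $C_0$. Borel–Cantelli completes the proof. ∎

For the last lemma, let $\bar i$ be the largest power of two not exceeding $i$. Define
$$p_{ij}=p_{ji}=(\log n)^2\,\bar i^{-\gamma}\,\bar j^{-\chi},\qquad1\le i\le j\le n.$$
For large $n$, these numbers dominate the factors in (1). For a graph $F$ on $[s]$, put
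$$\Phi(F)=\sum_{f:[s]\hookrightarrow[n]}\ \prod_{uv\in F}p_{f(u)f(v)},$$
and let $\Phi_o(F)$ be the same sum restricted to $f(1)=o$. Let $\mathcal F_s$ consist of the connected graphs on $[s]$ in which every subgraph has at most $r$ edges per node.

**Lemma 10 (Sums over connected graphs).** *Suppose $a<1-2\gamma$, $1\le r<1/a$, and $1\le\zeta=n^{o(1)}$. There is $\delta>0$, depending only on $a$ and $r$, such that for large $n$,*
$$\Sigma_o:=\sum_{s\ge1}\frac{(\zeta/n)^s}{(s-1)!}\sum_{F\in\mathcal F_s}\alpha^{-|F|}\Phi_o(F)^2\le n^{-\delta},$$
$$\Sigma_3:=\sum_{s\ge3}\frac{(\zeta/n)^s}{s!}\sum_{F\in\mathcal F_s}\alpha^{-|F|}\Phi(F)^2\le n^{2a-1+o(1)}+n^{-\delta}.$$

*Proof.* We use the bounds
$$p_{ij}\le\frac{2\log^2n}{\sqrt{ij}},\qquad\Delta_i:=\sum_jp_{ij}\le C(\log n)^2(n/i)^\gamma.$$
In particular, $\sum_i\Delta_i^2\le n^{1+o(1)}$.

**Step 1: Trees.** Expanding the square assigns each node a type $\mathbf i=(i,i')\in[n]^2$. A node has weight $\zeta/n$, and an edge has weight $P_{\mathbf i\mathbf j}=p_{ij}p_{i'j'}/\alpha$. Uniformly in $\mathbf i$,
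$$\theta_{\mathbf i}:=\frac\zeta n\sum_{\mathbf j}P_{\mathbf i\mathbf j}=\frac{\zeta\Delta_i\Delta_{i'}}{n\alpha}\le n^{2\gamma+a-1+o(1)}\to0.$$

Drop injectivity. Let $\mathcal T_{\mathbf i}$ be the total weight of labeled trees with a root of type $\mathbf i$, omitting the root's weight and dividing by the factorial of the number of other nodes. The exponential formula gives
$$\mathcal T_{\mathbf i}=\exp\Big(\frac\zeta n\sum_{\mathbf j}P_{\mathbf i\mathbf j}\mathcal T_{\mathbf j}\Big),$$
where the term of order $d$ corresponds to root degree $d$. Since $\exp(2\theta_{\mathbf i})\le2$, induction on the depth shows that $\mathcal T_{\mathbf i}\le2$.

Trees therefore contribute at most $2\zeta/n$ to $\Sigma_o$. A tree with at least three nodes can be rooted at a node of degree at least two. Their contribution to $\Sigma_3$ is thus at most
$$\frac\zeta n\sum_{\mathbf i}\big(\mathrm e^{2\theta_{\mathbf i}}-1-2\theta_{\mathbf i}\big)\le\frac{4\zeta^3\big(\sum_i\Delta_i^2\big)^2}{n^3\alpha^2}\le n^{2a-1+o(1)}.$$

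**Step 2: Graphs of minimum degree at least two.** Suppose $F$ has $s$ nodes, $q\le rs$ edges, and degrees $d_u\ge2$. Then
$$\Phi(F)\le(2\log^2n)^q\prod_{u\le s}\sum_{i\le n}i^{-d_u/2}\le(\log n)^{Cs}.\tag{14}$$
Pairing half-edges shows that there are at most $(2q)^q/\prod_ud_u!$ simple graphs with a prescribed degree sequence. Summing over all such $F$ with $q$ edges gives
$$\frac1{s!}\sum_F\Phi(F)\le(2\log^2n)^q\sum_{\substack{S\subset[n]\\|S|=s}}\ \prod_{i\in S}\ \sum_{d\ge2}\frac{(2q/i)^{d/2}}{d!}.$$
Use $\sum_{d\ge2}x^d/d!\le x^2\mathrm e^x$ and $\sum_{i\in S}i^{-1/2}\le2\sqrt s$. The right side is at most
$$(2\log^2n)^q\,\mathrm e^{2\sqrt{2qs}}\ \frac{\big(2q(1+\log n)\big)^s}{s!}\le(\log n)^{Cs}.\tag{15}$$
Both estimates are uniform in $s$.

**Step 3: Combining the bounds.** A connected graph containing a cycle consists of its 2-core, which has minimum degree at least two, with a rooted tree attached to each core node. Keep injectivity on the core and drop it elsewhere. By Step 1, the attached trees contribute a factor at most $2$ per core node. By (14) and (15), summed over $q\le rs$, graphs containing cycles contribute at most
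$$\sum_{s\ge3}\Big(\frac{2\zeta(\log n)^C}{n\alpha^r}\Big)^s=n^{-3(1-ar)+o(1)}$$
to $\Sigma_3$. The same estimate holds for their contribution to $\Sigma_o$, because $\Phi_o\le\Phi$ and $1/(s-1)!\le2^s/s!$. Any $\delta$ with $0<\delta<\min\{1,3(1-ar)\}$ completes the proof. ∎
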